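# Rational Fisher Equilibria and Piecewise Logarithmic Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher markets with logarithmic utility functions and rational data have rational equilibrium prices, although the utilities are strictly concave. We determine how far this extends among continuous, concave, non-decreasing, non-satiated utility functions whose demand is semialgebraic over $\mathbb Q$. Such a function admits rational equilibrium prices in every rational market that it shares with linear buyers if and only if it is *piecewise logarithmic* with rational parameters. The same class, with real parameters allowed, gives a complexity dichotomy. Add a fixed finite set of such utility functions to the separable piecewise-linear ones. Finding a point close to an exact equilibrium price vector is then PPAD-complete if all the added functions are piecewise logarithmic, and FIXP$_a$-hard otherwise.

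## 1 Introduction

An algorithm can write down exact equilibrium prices as fractions only if they are rational, and few classes of utility functions are known to guarantee this. Eaves obtained rational equilibria for linear [10] and Cobb-Douglas utilities [11]. Devanur and Kannan [9] and Vazirani and Yannakakis [23] did so for separable piecewise-linear concave (SPLC) utilities, and Garg, Mehta and Vazirani [15] for the larger piecewise-linear class of Leontief-free utilities. Leontief utilities already produce irrational prices (see [10]).

Garg, Mehta and Vazirani [14] observed that the known complexity results divide along the same line. SPLC and Leontief-free markets are PPAD-complete [7, 15, 23], and Filos-Ratsikas et al. [13] gave a general method for placing problems with rational solutions in PPAD. Leontief exchange markets are hard [16] for the class FIXP of Etessami and Yannakakis [12]. These results concern particular classes. We know of no published condition on a utility function that is necessary and sufficient for either behavior.

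The logarithmic utilities $\sum_j a_j\ln(x_j/\epsilon_j+1)$ of Chen, Deng, Sun and Yao [4] stand apart from the piecewise-linear examples. They are smooth, strictly concave and non-homothetic. Yet once the transaction graph is fixed, the buyer-seller duality of [4] is a non-degenerate linear system, so the prices are rational. This suggests a question: *is the logarithm the only way for a utility function to be curved and still have rational equilibria?*

We show that it is, for continuous, concave, non-decreasing, non-satiated utility functions with demand semialgebraic over $\mathbb Q$. Separability, smoothness and homogeneity are not assumed. Within this setting we prove the following.

- The piecewise logarithmic functions with rational parameters form the unique largest class that contains the rational linear functions and guarantees rational Fisher equilibria (Theorem 1).
- The analytic, strictly concave members of this class on two or more goods are the functions of [4] and their limiting forms, up to increasing transformations (Corollary 1).
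- Adding finitely many piecewise logarithmic functions to SPLC markets leaves the approximation of exact prices PPAD-complete. Adding any single other function makes it FIXP$_a$-hard (Theorem 2).

Several ideas come from earlier work. That linear expenditure functions lead to logarithmic utilities is classical [17, 19]. Our task is to derive linearity from an arithmetic hypothesis, for demand that may be set-valued. Chen, Paparas and Yannakakis [6] proved PPAD-hardness for linear utilities joined with a general non-monotone family, and Theorem 2 follows their format. Simulating multiplication by an arbitrary curved function at a tiny scale is the idea of Miltzow and Schmiermann [21]. Buyers with capped utilities serve as gates in [8], and membership in PPAD by approximation and rounding follows [12, 23].

Section 2 sets up the problem. Section 3 proves the characterization, and Section 4 the dichotomy. Section 5 discusses what is left open.

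## 2 The Rationality Problem

Throughout, a *utility function* on $k$ goods is a continuous, concave, non-decreasing function $u:\mathbb R^k_+\to\mathbb R$ with no maximum. In a Fisher market, good $j$ has supply $q_j>0$. Buyer $i$ has a budget $e_i>0$ and a utility function on some of the goods. An *equilibrium* consists of prices $p>0$ and optimal bundles that clear every good. One exists whenever each good has a buyer whose utility is strictly increasing in it: apply [1] with endowments proportional to budgets.

For a vector $b$ and an index set $C$, write $b(C)=\sum_{j\in C}b_j$. The indicator vector of $C$ is $\mathbf 1_C$.

**Definition 1.** The *spending graph* of $u$ is
$$\mathcal S=\{(p,b)\mid p>0,\ b_j=p_jx_j \text{ for a bundle } x \text{ optimal at prices } p \text{ and budget } 1\}.$$
We say that $u$ has *semialgebraic demand* if $\mathcal S$ is defined by a finite Boolean combination of polynomial inequalities with rational coefficients.

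Piecewise-linear, quadratic, logarithmic, CES and nested CES utility functions with rational parameters all have semialgebraic demand. We use the standard facts on dimension and analytic cell decomposition of semialgebraic sets [3].

The set $\mathcal S$ is closed in $\{p>0\}$, and its fiber over each $p$ is convex. For each $p$ there is a Lagrange multiplier $\eta>0$ such that every optimal $x$ satisfies $p\cdot x=1$ and
$$u(x')\le u(x)+\eta\, p\cdot(x'-x)\quad\text{for all }x'\ge0. \tag{1}$$
In particular, $\eta\le u(x)-u(0)$.

Now partition the goods into *groups* $C_1,\dots,C_r$, choose weights $\pi_j>0$, and put $X_s=\sum_{j\in C_s}\pi_jx_j$. Consider the functions
$$\sum_{s=1}^r a_s\ln|X_s+\epsilon_s|\quad\Big(\sum_s a_s=1\Big),\qquad\qquad X_1+\sum_{s=2}^r a_s\ln|X_s+\epsilon_s| .$$
The constants $a_s,\epsilon_s$ may have either sign. A term with $a_s=0$ stands for the constraint $X_s=-\epsilon_s$, as at a kink or on the boundary of the orthant. The Lagrange conditions on the budget plane say that $\sum_jb_j=1$, that $p_j=\pi_jt_s$ for $j\in C_s$ and some $t_1,\dots,t_r$, and that, respectively,
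$$b(C_s)=a_s\Big(1+\sum_l\epsilon_lt_l\Big)-\epsilon_st_s\quad(1\le s\le r), \tag{2}$$
$$b(C_s)=a_st_1-\epsilon_st_s\quad(2\le s\le r). \tag{3}$$
Either system defines a $k$-dimensional affine space of pairs $(p,b)$, which we call a *logarithmic piece*.

**Definition 2.** A utility function is *piecewise logarithmic* if finitely many logarithmic pieces cover its spending graph. It has *rational parameters* if all $\pi_j,a_s,\epsilon_s$ can be taken rational.

For the utilities of [4], each neighborhood in the transaction graph gives one piece (2), and the bracket in (2) is the buyer's bias factor. For linear and SPLC utilities, take $a_1=1$, let $C_1$ consist of the goods with a segment at the marginal bang-per-buck, and hold every other good fixed.

We probe $u$ with the following markets.

**Definition 3.** A *test market* has $k$ goods with supplies $q$, and one buyer with utility $u$ and budget 1. The goods are partitioned into *blocks*. Each block $C$ has one further buyer, with budget $E_C$ and linear utility $\sum_{j\in C}w_jx_j$, where $w_j>0$. One good in each block is its *leader*. It has weight 1, and its price is denoted $t_C$.

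For a fixed partition there are $2k$ parameters $(q,w,E)$. In a test market, $x$ and $b$ refer to the buyer with utility $u$. A test market may have several equilibria, and the next lemma controls all of them. It is a variant of the classical uniqueness argument for a no-trade equilibrium.

**Lemma 1.** *Fix a partition and $v^0=(p^0,b^0)\in\mathcal S$. Assume that no other point $(p^0,b)\in\mathcal S$ has $b(C)=b^0(C)$ for all blocks. Put $E_j=K^2b^0_j+K$, and let $M_K$ be the test market with*
$$q_j=(b_j^0+E_j)/p_j^0,\qquad w_j=p^0_j/t^0_C\quad(j\in C),\qquad E_C=\sum_{j\in C}E_j .$$
*Let $N$ be a neighborhood of $v^0$. For all large $K$, every equilibrium of every test market close enough to $M_K$ has $(p,b)\in N$ and satisfies*
$$p_j=w_jt_C\quad(j\in C),\qquad\quad \sum_{j\in C}q_jp_j=E_C+b(C). \tag{4}$$

*Proof.* The second equation holds at every equilibrium. Take an equilibrium of $M_K$, let $x^0$ be the bundle of $v^0$, and put
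$$\rho_j=\frac{p_j}{p_j^0},\quad R=\max_j|\rho_j-1|,\quad \beta=p\cdot x^0-1,\quad \Delta=\sum_jE_j\frac{(\rho_j-1)^2}{\rho_j}.$$
Since $p\cdot q=p^0\cdot q$, we have $\sum_j(E_j+b_j^0)(\rho_j-1)=0$. This gives both $\sum_jE_j(\rho_j-1)=-\beta$ and $(K^2+1)\beta=-K\sum_j(\rho_j-1)$. In particular $|\beta|\le kR/K$.

At prices $p^0$, the bundle of the buyer of block $C$ is worth $E_C/\min_{j\in C}\rho_j\ge\sum_{j\in C}E_j/\rho_j$. Therefore
$$p^0\cdot x-1\le\sum_jE_j(1-1/\rho_j)=-\beta-\Delta .$$
The bundle $x^0/(1+|\beta|)$ is affordable at $p$. By concavity, and by (1) at $v^0$,
$$-|\beta|\,(u(x^0)-u(0))\le u(x)-u(x^0)\le\eta\,(p^0\cdot x-1).$$
Thus $KR^2/(1+R)\le\Delta=O(|\beta|)=O(R/K)$, so $R=O(K^{-2})$ and $\Delta=O(K^{-3})$. It follows that $E_j|\rho_j-1|\le\sqrt{E_j\rho_j\Delta}=O(K^{-1/2})$, and
$$b(C)-b^0(C)=\sum_{j\in C}(E_j+b^0_j)(\rho_j-1)=O(K^{-1/2}).$$
By the assumption and the closedness of $\mathcal S$, all equilibria of $M_K$ tend to $v^0$ as $K\to\infty$.

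Fix $K$ so large that they all lie in the interior of $N$ and have $x<q$. For parameters near those of $M_K$, prices are bounded above because the total money is bounded. They are bounded away from zero because $E_C\le\min_{j\in C}(p_j/w_j)\sum_{j\in C}w_jq_j$. Limits of equilibria are equilibria, so $(p,b)\in N$ and $x<q$ persist for nearby parameters. Each linear buyer then buys every good of her block, which gives the first equation in (4). □

The assumption of Lemma 1 is automatic for singleton blocks. Varying only the budgets gives the following.

**Proposition 1.** *For each $v^0\in\mathcal S$ and each neighborhood $N$ of $v^0$, there is a linear map $L(p,b)=(q_jp_j-b_j)_j$ such that $L(\mathcal S\cap N)$ contains a neighborhood of $L(v^0)$ in $\mathbb R^k$.*

**Lemma 2.** *Suppose that $\mathcal S$ is covered by finitely many $k$-dimensional affine spaces defined over a field $\mathbb F\subseteq\mathbb R$. Then $\mathcal S$ is the intersection of $\{p>0\}$ with a finite union of polyhedra defined over $\mathbb F$.*

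*Proof.* Let $A$ be one of the spaces. Choose finitely many hyperplanes of $A$, defined over $\mathbb F$, that cover its intersections with the other spaces. They cut $A\cap\{p>0\}$ into open convex chambers.

If $v^0\in\mathcal S$ lies in a chamber, then $\mathcal S\cap N\subseteq A$ for a small neighborhood $N$. The map of Proposition 1 must then be a bijection from $A$ to $\mathbb R^k$, so $\mathcal S$ contains a neighborhood of $v^0$ in $A$. Hence $\mathcal S$ is open and closed in each chamber, and contains every chamber that it meets.

The remaining points of $\mathcal S$ lie in finitely many affine spaces of dimension $k-1$. By Proposition 1, they are limits of points of $\mathcal S$ in chambers. □

## 3 From Rational Prices to Logarithms

From now on, $u$ has semialgebraic demand. A *patch* is a non-empty, connected, relatively open, semialgebraic subset $V\subseteq\mathcal S$ that is an analytic manifold, and on which $(p,b)\mapsto p$ is a submersion onto an analytic manifold $T$. Write $T_p$ for the tangent space of $T$ at $p$.

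**Lemma 3.** *A patch has dimension $k$. Its bundles over a price $p\in T$ form an open subset of a translate of $T_p^\perp$, and $p\in T_p$.*

*Proof.* Take a smooth curve $p(s)$ in $T$ and two smooth lifts to $V$, with bundles $x(s)$ and $\tilde x(s)$. Let $f(s)=u(x(s))=u(\tilde x(s))$. By (1),
$$f(s')-f(s)\le\eta(s)\,p(s)\cdot(x(s')-x(s)),$$
with $\eta$ locally bounded. So $f$ is locally Lipschitz. Wherever it is differentiable, $f'=\eta\,p\cdot x'=-\eta\,x\cdot p'$. The same holds for $\tilde x$ with the same $\eta$. Hence $(x-\tilde x)\cdot p'=0$ almost everywhere, and by continuity everywhere.

Thus the fiber over $p$ lies in a translate of $T_p^\perp$, and $\dim V\le k$. Proposition 1 gives $\dim V\ge k$, so the fiber is open in that translate. Since $p\cdot x=1$ on the fiber, $p\in T_p$. □

Decompose $\mathcal S$ into finitely many connected analytic cells defined over $\mathbb Q$. Each cell of the largest dimension contains a patch, so that dimension is $k$. These cells are dense in $\mathcal S$ by Proposition 1. An affine space containing an open part of a cell contains the whole cell. We record the consequence.

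**Proposition 2.** *If every patch lies in a logarithmic piece, then finitely many of these pieces cover $\mathcal S$.*

Given a partition into blocks with leaders, regard $t_C$, $b(C)$ and $w_j=p_j/t_C$ as functions on $V$.

**Definition 4.** A patch is *straight* if the following holds for every partition, every block $S$, and all reals $\alpha_C,\beta_C$. Suppose that $t_S$ and the $k-1$ functions
$$w_j\quad(j\text{ not a leader}),\qquad\quad \alpha_Ct_C+\beta_Cb(C)\quad(C\ne S) \tag{5}$$
are local coordinates at a point of the patch. Then, near that point, $b(S)$ is an affine function of $t_S$ along the curve through it on which the functions (5) are constant.

We use Hilbert's irreducibility theorem in the following form [20, Ch. 9]. Let finitely many irreducible polynomials in $\mathbb Q[z_1,\dots,z_n,Y]$ be given, each of positive degree in $Y$. Then the points $z\in\mathbb Q^n$ at which they all remain irreducible in $Y$, with unchanged degrees, are dense in $\mathbb R^n$.

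**Lemma 4.** *If every test market with rational parameters has a rational equilibrium price vector, then every patch is straight.*

*Proof.* Let $v^0\in V$ be a point as in Definition 4. Put $\beta_S=1$, and choose $\alpha_S$ so that the $w_j$ together with all the functions $\gamma_C=\alpha_Ct_C+\beta_Cb(C)$ are local coordinates at $v^0$.

The assumption of Lemma 1 holds. Otherwise, convexity would give a segment in $\mathcal S$, starting at $v^0$, on which these coordinates are constant. So there is an open box of parameters in $\mathbb R^{2k}$, with rational corners, for which all equilibria lie in $V$ and satisfy (4).

Let $Z$ be the set of pairs consisting of a parameter vector in this box and one of its equilibrium price vectors. By (4), such a pair is determined by a point $(v,q)\in V\times\mathbb R^k$, so $\dim Z\le2k$. Over a smaller box, $Z$ is therefore the union of the graphs of finitely many analytic maps, with coordinates algebraic over $\mathbb Q(q,w,E)$. If each of these maps had a coordinate of degree at least two, Hilbert's theorem would give a rational test market with no rational equilibrium price vector. Hence one of the maps is rational.

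We obtain polynomials $R_0\ne0$ and $R_1$ such that
$$R_0(q,w,E)\,t_S=R_1(q,w,E),\qquad E_C=Q_Ct_C-b(C),\quad Q_C=\sum_{j\in C}w_jq_j,$$
on a subset of $V\times\mathbb R^k$ of dimension $2k$. By analyticity, this holds on all of $V\times\mathbb R^k$.

Use $Q_C$ as a variable in place of the supply of the leader of $C$, and fix the other supplies so that $R_0$ stays non-zero. Substitute $Q_C=-\alpha_C/\beta_C$ and $E_C=-\gamma_C/\beta_C$, now treating $\alpha,\beta$ as variables, and clear denominators. This gives polynomials $\tilde R_0\ne0$ and $\tilde R_1$ with
$$\tilde R_0(\alpha,\beta,\gamma,w)\,t_S=\tilde R_1(\alpha,\beta,\gamma,w)$$
for all points of $V$ and all $\alpha,\beta$.

By the implicit function theorem, $t_S$ is an analytic function of $(\alpha,\beta,\gamma,w)$ near the original values. Set all these variables except $\alpha_S,\gamma_S$ to their original values, one at a time. If a substitution annihilates $\tilde R_0$, it also annihilates $\tilde R_1$, and we first cancel the common linear factor as often as needed. In the end, $t_S$ is a rational function of $(\alpha_S,\gamma_S)$.

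Along the curve of Definition 4, $h(t_S,b(S))=0$ for some irreducible real polynomial $h$. The polynomial $h(t,\gamma_S-\alpha_St)$ is irreducible in $\mathbb R[t,\alpha_S,\gamma_S]$, since it arises from $h$ by an invertible polynomial change of variables. Its degree in $t$ is the total degree of $h$. It has a root in $\mathbb R(\alpha_S,\gamma_S)$, so by Gauss's lemma $h$ is linear. □

Straightness constrains only special curves. We next combine it with utility maximization to determine the whole patch.

**Lemma 5.** *A straight patch contains a patch that is open in a set*
$$\{(p,b)\mid t\in W,\ \ p_j=\pi_jt_s\ (j\in C_s),\ \ b(C_s)=B_s(t)\ (1\le s\le r)\}.$$
*Here $C_1,\dots,C_r$ partition the goods, $W$ is an open box, and $B$ is analytic and semialgebraic.*

*Proof.* Shrink the patch so that the linearly independent subsets of $dp_1,\dots,dp_k$ are the same at all points of $T$. The minimal supports of non-zero vectors in $T_p$ then do not depend on $p$. Let $J$ be one of them, and let $i,j\in J$ be distinct.

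The forms $dp_l$, $l\notin J$, have rank $\dim T-1$. Let $I_0$ index a basis among them, and put $I=I_0\cup\{i\}$. Then $(p_l)_{l\in I}$ are local coordinates on $T$. Fixing those in $I_0$ gives a curve, parametrized by $p_i$, whose tangent has support $J$.

By Lemma 3, the functions $p_l$ $(l\in I)$ and $b_l-\theta_lp_l$ $(l\notin I)$ are local coordinates on $V$, for any constants $\theta_l$. So the curve has lifts with $x_l=\theta_l+\gamma_l/p_l$ for $l\notin I$, where $(\theta,\gamma)$ ranges over an open set. By straightness with singleton blocks, $x_i=b_i/p_i$ is a linear combination of $1$ and $1/p_i$ on each lift. By Lemma 3, the function
$$x_i+\sum_{l\in J\setminus\{i\}}x_l\,\frac{dp_l}{dp_i}$$
is the same for all lifts. Changing only $\theta_j$, and then only $\gamma_j$, we find constants with
$$\frac{dp_j}{dp_i}=c_1+\frac{c_2}{p_i},\qquad\quad \frac1{p_j}\frac{dp_j}{dp_i}=c_3+\frac{c_4}{p_i}.$$
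Their quotient $p_j$ is a rational function of $p_i$. The derivative of a rational function has no residue, so $c_2=0$. Its logarithmic derivative vanishes at infinity, so $c_3=0$. Thus $p_j/p_i$ is constant on the curve.

Consequently, every vector of minimal support in the space $Y=\{(\tau_l/p_l)_l\mid\tau\in T_p\}$ is a multiple of an indicator vector. Every vector of a subspace is a sum of vectors of minimal support whose non-zero entries agree with it in sign [22]. If two distinct minimal supports $J,J'$ met, this fact applied to $\mathbf 1_J-\mathbf 1_{J'}$ would give a support inside $J\setminus J'$, contradicting minimality. So the minimal supports are disjoint. They cover all goods because $p\in T_p$.

Call them $C_1,\dots,C_r$. Their indicator vectors span $Y$. Hence price ratios within each group are constant on $T$, and $\dim T=r$. Lemma 3 now gives the stated form. □

In each group choose a representative, and normalize its weight to 1. Write $B(S)=\sum_{s\in S}B_s$.

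**Lemma 6.** *Let $B$ be as in Lemma 5, let $t\in W$, and let $S,S'\subseteq\{1,\dots,r\}$ be disjoint and non-empty. Multiply the coordinates of $t$ in $S$ by $\sigma$ and those in $S'$ by $\tau$, with $\sigma,\tau$ near 1. Let $F(\sigma,\tau)$ and $G(\sigma,\tau)$ be the resulting values of $B(S)$ and $B(S')$.*

*(a) $F$ is affine in $\sigma$ for fixed $\tau$.*

*(b) If $F=A_1+\kappa\sigma\tau+\mu\sigma/\tau$ and $G=A_2-\kappa\sigma\tau+\mu'\tau/\sigma$, where $A_1,A_2$ are affine and $\kappa,\mu,\mu'$ are constants, then $\kappa=0$.*

*Proof.* The $t_s$ and the spendings on non-representatives are coordinates on the patch. Form one block from the representatives of the groups in $S$ and one from those in $S'$. Make all other goods singleton blocks.

Fix the price ratios inside the two blocks, the prices of the other representatives, and the spendings on all non-representatives. This leaves a surface with coordinates $\sigma,\tau$, on which the spendings on the two blocks differ from $F,G$ by constants. By straightness, $F$ is affine in $\sigma$ along the curves $\tau=\text{const}$, which is (a). It is also affine along the curves $\theta\tau-G=\gamma$ for large $\theta$.

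For (b), write $A_2=c_0+c_1\sigma+c_2\tau$. The latter curves are
$$\tau=\frac{\gamma+c_0+c_1\sigma}{\theta-c_2+\kappa\sigma-\mu'/\sigma}.$$
If $\kappa\ne0$, the denominator has a root $\sigma^*$ with $|\sigma^*|\to\infty$ as $\theta\to\infty$. For fixed $\theta$, the constant $\gamma$ ranges over an interval, so we may assume that $\tau$ has a pole at $\sigma^*$. For large $\theta$, the rational function
$$F=c_0'+c_1'\sigma+(c_2'+\kappa\sigma)\tau+\mu\sigma/\tau$$
of $\sigma$ then has a pole there too. It cannot be affine on an interval. □

**Lemma 7.** *Every straight patch lies in a logarithmic piece.*

*Proof.* By analyticity it suffices to treat the smaller patch of Lemma 5. If $r=1$, then (2) holds with $a_1=1$. Let $r\ge2$, and put $D_s=t_s\,\partial/\partial t_s$, $D_S=\sum_{s\in S}D_s$ and $D=\sum_sD_s$.

*Dependence on the budget.* Apply Lemma 6 with $S'$ the complement of $S$. Since $F+G=1$, part (a) shows that $F$ is affine in each variable. Part (b) then shows that it is affine. Taking $|S|=1$ and $\sigma=\tau$, we see that $B$ is affine along rays.

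Put $c=DB$ and $a=B-c$. Then $Da=0$, $Dc=c$, $\sum_sa_s=1$ and $\sum_sc_s=0$. At a budget $e$ near 1, the spendings on the groups are $eB(t/e)=a(t)e+c(t)$. Since $F$ is affine,
$$D_S\,a(S)=0,\qquad D_S(D_S-1)\,c(S)=0\qquad\text{for all }S. \tag{6}$$

*Slutsky symmetry.* Fix $t^0\in W$ and $e$ near 1. Let $\mathcal E(t)$ be the least cost, at the prices given by $t$, of the utility attained at $t^0$ with budget $e$. This function is concave, and $\mathcal E(t^0)=e$. An optimal bundle for the budget $\mathcal E(t)$ attains this least cost. So, near $t^0$, its vector of group quantities $((a_s\mathcal E+c_s)/t_s)_s$ is a supergradient of $\mathcal E$.

This vector is continuous in $t$. Hence $\mathcal E$ is differentiable with $D_s\mathcal E=a_s\mathcal E+c_s$, and is therefore smooth. Comparing mixed derivatives at $t^0$, for all $e$ in an interval, gives
$$D_la_s=D_sa_l,\qquad\quad (D_l-a_l)c_s=(D_s-a_s)c_l. \tag{7}$$
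By (6), every principal submatrix of the symmetric matrix $(D_la_s)$ has entry sum zero. So the matrix vanishes, and $a$ is constant.

*Reduction to monomials.* Apply $D_l(D_l-1)$ to the second equation of (7). By (6),
$$D_l(D_l-1)(D_l-a_l)c_s=0\quad\text{for all } l,s.$$
So the $c_s$ generate, under the commuting operators $D_l$, a finite-dimensional space of semialgebraic functions. All eigenvalues are real, and each $D_l$ is diagonalizable. Indeed, if $(D_l-\xi)f=g\neq0$ and $(D_l-\xi)g=0$, then $D_l(f/g)=1$, which would make $\ln t_l$ semialgebraic. The joint eigenfunctions are multiples of monomials $t^\xi$, $\xi\in\mathbb R^r$. Thus $c$ is a finite sum of terms $d\,t^\xi$, with distinct exponents and non-zero vectors $d\in\mathbb R^r$.

Each term has $\sum_s\xi_s=1$ and $\sum_sd_s=0$, and by (6),
$$d(S)\ne0\ \Longrightarrow\ \xi(S)\in\{0,1\}.$$
Let $J$ be the support of $d$, so $|J|\ge2$. For $i\in J$ and $l\notin J$, both $\xi_i$ and $\xi_i+\xi_l$ lie in $\{0,1\}$. There are two cases.

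- Some $i\in J$ has $\xi_i=0$. Then $\xi$ is a 0/1 vector, hence a unit vector.
- All $i\in J$ have $\xi_i=1$. Then $d_i+d_j=0$ for all distinct $i,j\in J$, so $J=\{i,j\}$. The other entries of $\xi$ lie in $\{0,-1\}$ and sum to $-1$. Thus $t^\xi=t_it_j/t_l$ for some $l\notin J$.

Suppose that a term of the second kind occurs. Regard $B_i,B_j$ as functions of $t_i,t_j$ alone. By the two cases,
$$B_i=A_1+\kappa t_it_j+\mu t_i/t_j,\qquad B_j=A_2-\kappa t_it_j+\mu't_j/t_i,$$
with $A_1,A_2$ affine. Here $\kappa$ is a non-trivial linear combination of the $1/t_l$, $l\ne i,j$. It is non-zero somewhere in $W$, contradicting Lemma 6(b).

*The linear case.* We now have $c=\sum_ld^{\,l}t_l$, and finish as in [17, 19]. By (7), $d^{\,l}=\epsilon_l(a-\mathbf 1_{\{l\}})$ for some $\epsilon_l$, unless $a=\mathbf 1_{\{l\}}$. If $a$ is not a unit vector, this gives (2). If, say, $a=\mathbf 1_{\{1\}}$, then $B_s=d^{\,1}_st_1-\epsilon_st_s$ for $s\ge2$, which has the form (3). □

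These lemmas give the characterization.

**Theorem 1.** *For a utility function $u$ with semialgebraic demand, the following are equivalent.*

*(a) Every test market with rational parameters has a rational equilibrium price vector.*

*(b) $u$ is piecewise logarithmic with rational parameters.*

*(c) The spending graph of $u$ is the intersection of $\{p>0\}$ with a finite union of rational polyhedra.*

*Moreover, suppose that a Fisher market has rational budgets and supplies and that all its utility functions satisfy these conditions. If it has an equilibrium, then it has one with rational prices and allocations.*

*Proof.* Assume (a). By Lemmas 4 and 7, every patch is open in a logarithmic piece. Rational points are dense in the patch: apply Lemma 1 with singleton blocks and rational parameters, and use $b_j=q_jp_j-E_j$. So the piece is defined over $\mathbb Q$. Then the normalized weights $\pi_j$ and the coefficients of the affine map $B$ are rational, and so are the parameters found at the end of Lemma 7. Proposition 2 gives (b).

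Lemma 2 shows that (b) implies (c).

If all buyers satisfy (c), their optimality conditions and the equations $\sum_ib_{ij}=q_jp_j$ define a finite union of rational polyhedra, intersected with $\{p>0\}$. If this set is non-empty, it has a rational point. This proves the last statement. Rational linear utilities satisfy (c), and test markets have equilibria, so (c) also implies (a). □

**Corollary 1.** *Let $u$ be a utility function on $k\ge2$ goods with semialgebraic demand, analytic and strictly concave on the open orthant. It satisfies the conditions of Theorem 1 if and only if, on the open orthant and after renumbering the goods, it is a strictly increasing function of*
$$\sum_{j=1}^ka_j\ln(x_j+\epsilon_j)\qquad\text{or}\qquad x_1+\sum_{j=2}^ka_j\ln(x_j+\epsilon_j),$$
*with rational $a_j>0$ and $\epsilon_j\ge0$.*

*Proof.* Such a $u$ has the same demand as the displayed function. The optimality conditions of that function give one rational piece for each set of goods bought.

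Conversely, assume (b). The gradient of $u$ is positive, so the bundles $x>0$ parametrize a connected analytic $k$-manifold in $\mathcal S$, through $p=\nabla u/(x\cdot\nabla u)$. One piece contains an open part of this manifold, hence all of it. The manifold is open in that piece, so strict concavity forces all groups to be singletons. Thus
$$p_j(x_j+\epsilon_j)=a_j\lambda\quad\text{for all }x>0,$$
where $\lambda=1+\sum_l\epsilon_lp_l$ in case (2), while $\lambda=p_1$ and $j\ge2$ in case (3).

No $a_j$ is zero, since $x_j$ is arbitrary. If some $\epsilon_j<0$, then $\lambda=0$ wherever $x_j=-\epsilon_j$. This is impossible in case (3), and in case (2) it would determine the other coordinates of $x$. So $\epsilon\ge0$. All $a_j$ then have the sign of $\lambda$, and hence are positive.

It follows that $\nabla u$ is a positive multiple of the gradient of the displayed function. The level sets of that function are connected, since it is linear in suitable coordinates on a product of intervals. The claim follows. □

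The class also contains functions that are neither separable nor piecewise linear. For positive rational $a_s$ and $c_{sj}$, let
$$u(x)=\max\Big\{\sum_sa_s\ln\Big(1+\sum_jc_{sj}z_{sj}\Big)\ \Big|\ z\ge0,\ \sum_sz_{sj}\le x_j\Big\}.$$
In the variables $m_{sj}=p_jz_{sj}\ge0$ and multipliers $t_s,\lambda\ge0$, optimality says that $c_{sj}t_s\le p_j$, with equality if $m_{sj}>0$, that $\sum_jm_{sj}=a_s\lambda-t_s$, and that $\sum_{s,j}m_{sj}=1$. Hence (c) holds. In contrast, $\ln(1+x_1)+\ln(1+x_1+x_2)$ fails the test of Corollary 1, so it has a rational test market with only irrational equilibria.

## 4 Complexity of Computing Equilibrium Prices

Fix a finite set $\mathcal U$ of utility functions with semialgebraic demand. An instance of the problem $\mathrm{EQ}(\mathcal U)$ consists of a rational $\zeta>0$, written in binary, and a Fisher market with $m$ goods and rational budgets and supplies. Each buyer has either an explicitly given rational SPLC utility function, or a member of $\mathcal U$ applied to a list of distinct goods. To ensure existence, every good must have positive final slope for some SPLC buyer. The task is to find a vector within $\zeta$ of an exact equilibrium price vector, in the maximum norm.

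We use two known results. Finding an approximate Nash equilibrium of a two-player game, with the accuracy part of the input, is PPAD-hard [5]. Finding a point within a given distance of an exact Nash equilibrium of a three-player game is FIXP$_a$-complete [12].

**Lemma 8.** *If all members of $\mathcal U$ are piecewise logarithmic, then $\mathrm{EQ}(\mathcal U)$ is in PPAD.*

*Proof.* For a member of $\mathcal U$, each $k$-dimensional cell of the spending graph lies in a piece. Algebraic points are dense in the cell, so that piece is defined over a number field. By Lemma 2, the spending graphs of all members are finite unions of polyhedra over one fixed real number field. For an SPLC buyer, we get a polyhedron by declaring which segments are full, marginal and empty. Thus the spending graph of every buyer is a union of polyhedra of polynomial size.

Let $\bar p=\sum_ie_i/\min_jq_j$. For $p\in[\rho,\bar p]^m$ and optimal spendings $b_i$, consider the equations
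$$p_j=\max\Big(\rho,\ \sum_ib_{ij}/q_j\Big). \tag{8}$$
If $p_j=\rho$, an SPLC buyer with final slope $c>0$ for $j$ and largest slope $c'$ buys only goods of price at most $\rho c'/c$. By (8), she spends at most $(\rho c'/c)\sum_lq_l$. For a small $\rho>0$ of polynomial size, this is less than her budget. So every solution of (8) is an equilibrium.

Triangulate the box by the standard grid of mesh $h$. At each vertex, select optimal spendings and round them down to accuracy $h$. This takes polynomial time, since $\mathcal U$ is fixed. Interpolate the spendings linearly and substitute them into the right side of (8). The resulting self-map of the box is polynomial-time computable, with a Lipschitz constant of polynomial size. Finding a point $p$ that such a map moves by at most $h$ is in PPAD [12].

We use the following fact twice. If a point violates a linear system of polynomial size over a fixed real number field by at most $h'\le2^{-\mathrm{poly}}$, then it is within $2^{\mathrm{poly}}h'$ of a solution. This follows from Farkas' lemma and Hoffman's error bound [18], because non-zero subdeterminants are at least $2^{-\mathrm{poly}}$ in absolute value. The systems below have sizes independent of $h$.

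Write $p=\sum_l\mu_lp^l$ in its simplex. For buyer $i$, let $b_i^l$ be the spending selected at $p^l$, and let $P_l$ be one of her polyhedra containing $(p^l,b_i^l)$. The point $(p,b^0_i,\dots,b_i^m)$ nearly satisfies the system requiring $p'$ to lie in the box and $(p',b'^{\,l})\in P_l$ for all $l$. So this system has a nearby solution. Optimal spendings at $p'$ form a convex set. Therefore $(p,\sum_l\mu_lb_i^l)$ is within $2^{\mathrm{poly}}h$ of a single polyhedron of buyer $i$.

Now impose these polyhedra, one for each buyer, together with the box and the active linear branches of (8). The price $p$ and the interpolated spendings violate this system by at most $2^{\mathrm{poly}}h$. For a suitable $h$ of polynomial size, $p$ is within $\zeta$ of a solution. □

For hardness, we first extract one curved function from the market.

**Lemma 9.** *Let $u$ have semialgebraic demand and not be piecewise logarithmic. Then there are rational vectors $q,E^0>0$, a vector $d\in\{0,1\}^k$, a good $j^*$, and rationals $\nu\ne0$ and $0<\sigma\le1/2$ with the following property. For $s\in[0,2\sigma]$, the test market with singleton blocks, supplies $q$ and budgets $E^0+sd$ has a unique equilibrium price vector. The function $g(s)=\nu p_{j^*}$ is analytic, is semialgebraic over $\mathbb Q$, and satisfies $1/2\le g''\le1$ on $[0,2\sigma]$.*

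*Proof.* A patch contained in a $k$-dimensional affine space is straight, because the curves of Definition 4 are then segments. By Lemma 7 and Proposition 2, some patch $V$ lies in no such space. By analyticity, neither does any open part of $V$.

By Lemma 3, the bundles of $V$ locally have the form $\hat x(p)+n$, where $\hat x$ is smooth and $n\in T_p^\perp$ is bounded. A chord $p-\tilde p$ of $T$ is within $O(\|p-\tilde p\|^2)$ of the tangent spaces at both ends. After shrinking $V$ to a bounded patch, we therefore have a constant $c$ with
$$(p-\tilde p)\cdot(x-\tilde x)\le c\,\|p-\tilde p\|^2$$
for any two of its points.

Apply Lemma 1 with singleton blocks, so that all equilibria lie in $V$. Two equilibria of the same market satisfy
$$(p-\tilde p)\cdot(x-\tilde x)=\sum_jE_j\frac{(p_j-\tilde p_j)^2}{p_j\tilde p_j}.$$
We may assume $E_j\ge K/2$, so $p=\tilde p$ when $K$ is large.

Fix a rational $q$ in the resulting set of parameters. Then $p$ is a semialgebraic function of $E$, analytic on some open box. It is not affine there, since otherwise the points $(p,(q_jp_j-E_j)_j)$ would form an open part of $V$ inside a $k$-dimensional affine space. So some $p_{j^*}$ has a non-zero Hessian at a rational point $E^0$. A non-zero quadratic form is non-zero at some 0/1 vector $d$. Choose $\nu$ and then $\sigma$ accordingly. □

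A *circuit* has inputs $y\in[0,\sigma]^N$, gates computing rational affine functions, and gates computing $g$. We require that, on all inputs, the arguments of $g$ lie in $[0,2\sigma]$ and all gate values are bounded in absolute value by a given number $U$. Write $s^+=\max(s,0)$, and let $\mathrm{clip}$ be the coordinatewise projection onto $[0,\sigma]$.

**Lemma 10.** *Given a circuit computing $H:[0,\sigma]^N\to\mathbb R^N$, one can construct in polynomial time a market for $\mathrm{EQ}(\{u\})$ with the following property. At every equilibrium, $N$ designated goods have prices $1+y_i$, where*
$$y=\mathrm{clip}(y+H(y)). \tag{9}$$
*If the circuit has no $g$-gates, all buyers are SPLC.*

*Proof.* Each good has a *base buyer* who wants only that good, with budget 1 unless stated otherwise. The base buyers and the total money bound all prices from below and above. Once all budgets and supplies are set, choose $\Lambda$ larger than every possible price ratio.

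A *relay* from good $j$ to good $l$, with cap $\gamma$ and budget $\beta$, has utility $\Lambda\min(x_j,\gamma)+x_l$. She spends $\min(\beta,\gamma p_j)$ on $j$ and *delivers* the rest to $l$. The supply of a good is its net supply plus the caps of the relays from it. Its *inflow* $I_j$ is its base budget plus the money delivered to it.

Outside the copies of the test market introduced below, net supplies are 1, and clearing means
$$p_j+\sum_{\text{relays from }j}(\gamma p_j-\beta)^+=I_j .$$
This gives two rules.

(R1) If $\gamma I_j\le\beta$ for all relays from $j$, then $p_j=I_j$, and each delivers $\beta-\gamma I_j$.

(R2) If there is just one relay from $j$, with cap 1, then she delivers $(\beta-I_j)^+$.

A good *carries* $s$ if its inflow is $o+s$, for an offset $o$ fixed in the construction. Enlarge $U$ to bound the inputs and the auxiliary values below as well.

*Affine gates.* By (R1), a relay with cap $\gamma$ and budget $\gamma(o+U)$ from a good carrying $s$ delivers $\gamma(U-s)$. So a new good can carry any combination of earlier values with negative coefficients. A preliminary negation allows positive coefficients, and constant terms are absorbed in the offset. Raising the base budget makes the offset positive.

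*Delivering $s^+$.* Let a new good carry $-s$ with offset $o>0$. Give it a single relay with cap 1 and budget $o$, and use (R2).

*The gate $g(s)$.* Take a copy of the market of Lemma 9, with net supplies $q$ and base budgets $E^0$. Deliver $s^+=s$ to each good $l$ with $d_l=1$. Add a relay from $j^*$ to a new good, with cap 1 and budget $\beta>(1+E^0_{j^*}+2\sigma)/q_{j^*}$. She buys at most one unit of $j^*$, so the other buyers pay for at least $q_{j^*}$ units, and $p_{j^*}<\beta$. She therefore buys exactly one unit. What remains is an equilibrium of the test market, so the new good carries $-g(s)/\nu$. An affine gate yields $g(s)$.

*Feedback.* For each $i$, deliver $(\sigma-y_i-H_i)^+$ to a new good. Give that good a single relay to the $i$-th input good, with cap 1 and budget $1+\sigma$. The new good has inflow at least 1. So by (R2), in any equilibrium this relay delivers some $y_i\in[0,\sigma]$, and the input good has inflow $1+y_i$.

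Induction along the circuit now shows that every gate is evaluated correctly. Finally, (R2) gives $y_i=(\sigma-(\sigma-y_i-H_i(y))^+)^+$, which is (9). □

**Lemma 11.** *$\mathrm{EQ}(\mathcal U)$ is PPAD-hard. If some $u\in\mathcal U$ is not piecewise logarithmic, it is FIXP$_a$-hard.*

*Proof.* The first statement is essentially known [7, 23], and our reduction gives it for the present form of the problem.

Take a game with two or three players, $N$ pure strategies in all, and payoffs in $[0,1]$. For $z\in[0,1]^N$, let $A_i(z)$ be the multilinear payoff of strategy $i$ against the weights $z$ of the other players. Let $Z_i$ be the total weight of the player who owns $i$. Put
$$F_i(z)=1+A_i(z)-cZ_i,\qquad c=(2N^2+4)/\sigma .$$

Suppose that $y$ satisfies (9), that $y/2\le z\le y$, and that some positive multiple of $H(y)$ is within $\theta\le1/2$ of $F(z)$. If $y_i=\sigma$, then $F_i\le-1$ and $H_i<0$, contrary to (9). Hence $H_i\le0$ for all $i$, with equality if $z_i>0$. So $F_i\le\theta$ for all $i$, which gives $Z_i\ge1/(2c)$, and $F_i\ge-\theta$ whenever $z_i>0$. Comparing two strategies of one player shows that
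$$(z_i/Z_i)_i\ \text{ is an } 8c^2\theta\text{-approximate Nash equilibrium.} \tag{10}$$

For two players, $F$ is affine. Take $\sigma=1/2$, $z=y$ and $H=F$, so that $\theta=0$. By Lemma 10, nearly exact prices give an approximate Nash equilibrium. This proves PPAD-hardness.

For three players, take $g$ and $\sigma$ from Lemma 9, and define for $s,t\in[0,\sigma]$
$$M(s,t)=g(s+t)-g(s)-g(t)+g(0)=\int_0^s\!\!\int_0^tg''(s'+t')\,dt'\,ds' .$$
Then $st/2\le M(s,t)\le st$. Starting from $\sigma$ and applying $s\mapsto M(s,s)$ a total of $L$ times, a circuit computes a number $\delta$ with $0<\delta\le2^{-2^L}$.

Put $z_i=g'(y_i)-g'(0)$, so that $y/2\le z\le y$, and put $z_0=1$. The circuit computes $\omega_0=\delta$ and $\omega_i=M(y_i,\delta)=\delta(z_i+O(\delta))$. It then computes
$$M(\omega_j,\omega_l)=g''(0)\,\delta^2\,(z_jz_l+O(\delta)).$$
Write $F_i$ as a quadratic form in $z_0,\dots,z_N$, and obtain $H_i$ by replacing each $z_jz_l$ with $M(\omega_j,\omega_l)$. All arguments of $g$ lie in $[0,2\sigma]$, and all gate values are polynomially bounded. By Lemma 10, every equilibrium of the resulting market satisfies (10) with $\theta=\mathrm{poly}(N)\,\delta$.

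It remains to choose $L$. Let $\zeta'$ be the distance required for the game. Consider the numbers $\theta'>0$ for which every $\theta'$-approximate Nash equilibrium is within $\zeta'/2$ of an exact one. By compactness, they form a non-empty interval starting at 0. This interval is defined by a formula of polynomial size with two quantifier blocks. By quantifier elimination [2, Ch. 14], its right endpoint, if finite, is a root of a non-zero integer polynomial whose degree and coefficient lengths are at most $2^{\mathrm{poly}}$. The endpoint is therefore at least $2^{-2^{\mathrm{poly}}}$, and a polynomial $L$ suffices.

Finally, $g'$ is a fixed algebraic Lipschitz function, and $Z_i\ge1/(2c)$. So polynomially many bits of the equilibrium prices determine $(z_i/Z_i)_i$ to within $\zeta'/2$, in polynomial time. □

Lemmas 8 and 11 together give the dichotomy.

**Theorem 2.** *Let $\mathcal U$ be a fixed finite set of utility functions with semialgebraic demand. If every member of $\mathcal U$ is piecewise logarithmic, then $\mathrm{EQ}(\mathcal U)$ is PPAD-complete. Otherwise it is FIXP$_a$-hard.*

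## 5 Conclusion and Discussion

The linear equations that drive the algorithm of [4] turn out to be the general form of rationality. Among concave, non-decreasing, non-satiated utility functions with semialgebraic demand, any function that keeps prices rational against linear buyers obeys those equations, or their quasi-linear variant, on each of finitely many pieces. Any function that does not obey them, even with real parameters, can be used with SPLC buyers to simulate multiplication.

We have not shown that the hard problems of Theorem 2 belong to FIXP$_a$. Our proofs also leave open satiated and merely quasi-concave utilities, as well as those with transcendental demand, such as exponential utilities. Finally, Theorem 1 concerns classes that contain the linear functions. Classes that have rational equilibria only in the absence of linear buyers remain to be classified.

## References

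1. K. J. Arrow, G. Debreu, *Existence of an Equilibrium for a Competitive Economy*, Econometrica 22, 265-290, 1954.
2. S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
3. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
4. N. Chen, X. Deng, X. Sun, A. C.-C. Yao, *Fisher Equilibrium Price with a Class of Concave Utility Functions*, ESA 2004, 169-179.
5. X. Chen, X. Deng, S.-H. Teng, *Settling the Complexity of Computing Two-Player Nash Equilibria*, J. ACM 56(3), 2009.
6. X. Chen, D. Paparas, M. Yannakakis, *The Complexity of Non-Monotone Markets*, STOC 2013; arXiv:1211.4918.
7. X. Chen, S.-H. Teng, *Spending Is Not Easier than Trading: On the Computational Equivalence of Fisher and Arrow-Debreu Equilibria*, ISAAC 2009; arXiv:0907.4130.
8. A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos, *Constant Inapproximability for Fisher Markets*, EC 2024; arXiv:2605.10802.
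9. N. R. Devanur, R. Kannan, *Market Equilibria in Polynomial Time for Fixed Number of Goods or Agents*, FOCS 2008.
10. B. C. Eaves, *A Finite Algorithm for the Linear Exchange Model*, J. Mathematical Economics 3, 197-203, 1976.
11. B. C. Eaves, *Finite Solution of Pure Trade Markets with Cobb-Douglas Utilities*, Mathematical Programming Study 23, 226-239, 1985.
12. K. Etessami, M. Yannakakis, *On the Complexity of Nash Equilibria and Other Fixed Points*, SIAM J. Computing 39(6), 2531-2597, 2010.
13. A. Filos-Ratsikas, K. A. Hansen, K. Høgh, A. Hollender, *PPAD-Membership for Problems with Exact Rational Solutions: A General Approach via Convex Optimization*, arXiv:2312.01237.
14. J. Garg, R. Mehta, V. V. Vazirani, *Dichotomies in Equilibrium Computation and Membership of PLC Markets in FIXP*, Theory of Computing 12(20), 1-25, 2016.
15. J. Garg, R. Mehta, V. V. Vazirani, *Substitution with Satiation: A New Class of Utility Functions and a Complementary Pivot Algorithm*, Mathematics of Operations Research 43, 996-1024, 2018.
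16. J. Garg, R. Mehta, V. V. Vazirani, S. Yazdanbod, *Settling the Complexity of Arrow-Debreu Markets under Leontief and PLC Utilities, Using the Classes FIXP and ∃R*, arXiv:1411.5060.
17. R. C. Geary, *A Note on "A Constant-Utility Index of the Cost of Living"*, Review of Economic Studies 18, 65-66, 1950.
18. A. J. Hoffman, *On Approximate Solutions of Systems of Linear Inequalities*, J. Research of the National Bureau of Standards 49, 263-265, 1952.
19. L. R. Klein, H. Rubin, *A Constant-Utility Index of the Cost of Living*, Review of Economic Studies 15, 84-87, 1947.
20. S. Lang, *Fundamentals of Diophantine Geometry*, Springer, 1983.
21. T. Miltzow, R. F. Schmiermann, *On Classifying Continuous Constraint Satisfaction Problems*, FOCS 2021; arXiv:2106.02397.
22. R. T. Rockafellar, *The Elementary Vectors of a Subspace of $R^N$*, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, 104-127, 1969.
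23. V. V. Vazirani, M. Yannakakis, *Market Equilibrium under Separable, Piecewise-Linear, Concave Utilities*, J. ACM 58(3), 2011.
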